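# What a Linear System Is Worth: Sharp Bounds for Subspace Trust Region Methods with Backtracking on Strongly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider trust region methods with exact Hessians that solve a few systems with matrices $H+\lambda_jI$ at each iterate and minimize the model over the resulting rational Krylov space. After a failed step they either backtrack or reuse that space. Let $f$ be $\mu$-strongly convex with $L$-Lipschitz Hessian, and let $L^2(f(x_1)-\min f)/\mu^3\le\Lambda$. Suppose that $\sum_j(1+\lambda_j/\mu)^{1/2}$ lies between $S$ and $2S$ at every iterate, where $1\le S\le\Lambda^{1/8}(\log\Lambda)^{-9}$. We show that the worst-case number of iterations needed to reach the region of quadratic convergence has the exact order $\Lambda^{7/16}S^{-3/2}$, apart from a logarithmic term for the initial radius. The lower bound holds for all deterministic choices of shifts and radii, and also when $f$ itself is minimized over the space. Its examples have high dimension, are scaled to the initial radius, and obey no prescribed upper bound on the Hessian.

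*Key words:* trust region methods, backtracking, rational Krylov spaces, worst-case complexity, lower bounds.

## 1. Introduction

We study how much linear algebra a trust region method needs in order to solve

$$\min_{x\in\mathbb R^n}f(x). \tag{1.1}$$

At an iterate $x_k$ with gradient $g_k$ and Hessian $H_k$, such a method approximately minimizes

$$\phi_k(d)=g_k^Td+\tfrac12d^TH_kd\quad\text{subject to}\quad\|d\|\le\Delta. \tag{1.2}$$

Most of the work goes into systems of the form

$$(H_k+\lambda I)d=-g_k. \tag{1.3}$$

Nocedal and Yuan (1998) save some of these systems by backtracking from a failed step. They prove that the usual convergence properties survive, and they observe that dogleg and subspace steps offer similar savings. Their theory asks only for Cauchy decrease and sufficient descent, so it does not distinguish a method that solves one system from a method that solves many. We ask how far the saving can be taken, and what it costs in iterations.

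**Assumptions 1.1** *The function $f$ is twice continuously differentiable, $\nabla^2f\succeq\mu I$ with $\mu>0$, and $\nabla^2f$ is Lipschitz with constant $L>0$. With $f_*=\min f$, the starting point satisfies $L^2(f(x_1)-f_*)/\mu^3\le\Lambda$, where $\Lambda\ge2$.*

We count the iterations needed to obtain

$$f(x_k)-f_*\le\mu^3/L^2. \tag{1.4}$$

At such a point the minimizer $x_*$ satisfies $L\|x_k-x_*\|/(2\mu)\le2^{-1/2}$, so Newton's iteration converges quadratically from there.

To a collection of systems with shifts $\lambda_1,\dots,\lambda_m\ge0$ we assign the *weight*

$$\sum_{j=1}^m\sqrt{1+\lambda_j/\mu}. \tag{1.5}$$

Our main result is that this one number determines the complexity of the subspace methods defined in Section 3. If the weight lies in $[S,2S]$ at every iterate, and $1\le S\le\Lambda^{1/8}(\log\Lambda)^{-9}$, then the worst-case number of iterations has order

$$\Lambda^{7/16}S^{-3/2}. \tag{1.6}$$

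The upper bound (Theorem 3.4) has an additive logarithmic term for the initial radius. The lower bound (Theorem 4.1) concerns deterministic methods in unrestricted dimension, on problems scaled to the initial radius. In this setting there are four consequences.

1. Backtracking has the same worst-case order as resolving the subproblem in the subspace, and even as minimizing $f$ exactly over the subspace.
2. Using one factorization of $H_k$ for $m$ solves is worth as much as one solve with the shift $(m^2-1)\mu$. The total number of solves has order $\Lambda^{7/16}m^{-1/2}$, so making fewer solves per iteration increases the total.
3. Computing $m$ factorizations with shifts in $[\lambda,4\lambda]$ is no better than using the one with shift $\lambda$ for $m$ solves. Adding any fixed number of Hessian-vector products does not help either.
4. The order $\Lambda^{1/4+o(1)}$, which exact trust region steps achieve, requires $S\ge\Lambda^{1/8-o(1)}$. It is achieved when $S=\Lambda^{1/8}$.

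The closest earlier analysis of this problem class is that of Dvurechensky and Nesterov (2024). They compare the bound $O(\Lambda)$ for the damped Newton method, a bound of order $\Lambda^{1/2}$ up to logarithms for path following, and the better bounds for cubic regularization, whose order $\Lambda^{1/4}$ goes back to Nesterov and Polyak (2006). Sirotenko (2026) obtains the convex rate of cubic regularization for the classical trust region method, assuming a fixed fraction of the optimal model decrease. Our steps need not deliver such a fraction. Hanzely, Abdukhakimov and Takáč (2024) obtain fast rates along the Newton direction under a different assumption, namely smoothness in the Hessian norm.

The lower bound of Arjevani, Shamir and Shiff (2019) applies to general deterministic second order methods, but its order is at most $\Lambda^{1/7}$. Slow examples for nonconvex functions are given by Cartis, Gould and Toint (2010), convex counterexamples by Bolte and Pauwels (2022), and an example favoring trust regions over line searches by Karimireddy, Stich and Jaggi (2018).

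Our search spaces are the rational Krylov spaces of Ruhe (1984). They include the plane used for positive definite Hessians by Byrd, Schnabel and Shultz (1988), and the extended Krylov spaces of Al Daas and Gould (2025). The latter paper, like the polynomial Krylov analysis of Carmon and Duchi (2018), concerns a single subproblem. Our subject is the dependence of the whole iteration on the systems solved.

*Notation.* The Euclidean norm and its induced norms are written $\|\cdot\|$, and $\|h\|_G^2=h^TGh$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend at most on the fixed parameters of Algorithm 3.1.

## 2. The Subproblem

Let $H\succeq\mu I$, $g\ne0$ and $\phi(d)=g^Td+\frac12d^THd$. Given shifts $\lambda_1,\dots,\lambda_m\ge0$ with $m\ge1$, and an integer $\ell\ge0$, define the *search space*

$$\mathcal K=\Big\{p(H)\prod_{j=1}^m(H+\lambda_jI)^{-1}g:\ \deg p<m+\ell\Big\}. \tag{2.1}$$

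Its weight is (1.5). For distinct shifts, $\mathcal K$ is spanned by the solutions of (1.3) together with $g,Hg,\dots,H^{\ell-1}g$. A repeated shift means that a factorization is applied again to an earlier solution.

For positive numbers $a_1,\dots,a_m$, let

$$\mathcal R=\Big\{p(t)\Big/\prod_{j=1}^m(t+a_j^2):\ \deg p<m\Big\}.$$

If $\mu'>0$ and $a_j=(\mu'+\lambda_j)^{1/2}$, then $\mathcal K$ consists of the vectors

$$\big(\psi(H-\mu'I)+\pi(H)\big)g,\qquad\psi\in\mathcal R,\quad\deg\pi<\ell, \tag{2.2}$$

where $\pi=0$ if $\ell=0$. We write

$$D(\Delta)=\max\{-\phi(d):\ d\in\mathcal K,\ \|d\|\le\Delta\}.$$

The first lemma says that a space of weight $S$ can imitate the single shift $\mu S^2$. Its proof uses the classical Chebyshev–Markov fractions.

**Lemma 2.1** *Suppose that the weight of $\mathcal K$ lies in $[S,2S]$, with $S\ge1$, and let $P=g^T(H+\mu S^2I)^{-1}g$. Then*

$$D(\Delta)\ge\tfrac1{160}\min\{P,\ S\sqrt{\mu P}\,\Delta\}. \tag{2.3}$$

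**Proof.** Take $\mu'=\mu$ and $A=\sum_ja_j$, and define

$$\Theta(t)=\frac12\left(\prod_j\frac{\sqrt t+\mathrm ia_j}{\sqrt t-\mathrm ia_j}+\prod_j\frac{\sqrt t-\mathrm ia_j}{\sqrt t+\mathrm ia_j}\right).$$

This is a polynomial of degree $m$ in $t$ divided by $\prod_j(t+a_j^2)$, and $|\Theta|\le1$ on $[0,\infty)$. Since $\prod_j(2A+a_j)/(2A-a_j)\ge e$, we have $\Theta(-4A^2)\ge\cosh1>3/2$. Therefore

$$\psi(t)=\frac35\cdot\frac{1-\Theta(t)/\Theta(-4A^2)}{t+4A^2}$$

belongs to $\mathcal R$, and $1/5\le(t+4A^2)\psi(t)\le1$ for $t\ge0$. As $\mu S^2\le A^2\le4\mu S^2$, it follows that

$$\tfrac1{80}\le(t+\mu S^2)\,\psi(t-\mu)\le1\qquad(t\ge\mu).$$

Put $s=-\psi(H-\mu I)g$ and $Q=-g^Ts$. Then $Q\ge P/80$ and $s^T(H+\mu S^2I)s\le Q$. Hence $\|s\|\le\sqrt Q/(S\sqrt\mu)$, and $-\phi(\alpha s)\ge\alpha Q/2$ for $0\le\alpha\le1$. The choice $\alpha=\min\{1,\Delta/\|s\|\}$ gives (2.3). **QED**

The next lemma limits what a space of given weight can do. One fixed set of small eigenvalues controls every function in $\mathcal R$, whatever the individual shifts are.

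**Lemma 2.2** *Suppose that $a_j\ge\sqrt\mu$ for all $j$ and that $\sum_ja_j\le A$. Let $\nu=16A^2$, and let $M\ge\nu/\mu$ be an integer. Then every $\psi\in\mathcal R$ satisfies*

$$\sup_{t>0}t|\psi(t)|\le2\nu\max_{1\le i\le M}i^{-2}|\psi(\nu/i^2)|. \tag{2.4}$$

**Proof.** Let $F(w)=w^{-2}\psi(w^{-2})$ and $\vartheta(w)=2\sum_j\arctan(a_jw)$. We use the rational Bernstein inequality

$$|F'(w)|\le\vartheta'(w)\sup_{\mathbb R}|F| \tag{2.5}$$

(see Borwein and Erdélyi (1996)), and recall its short proof.

Both $F$ and $\cos(\vartheta+\alpha)$, for any constant $\alpha$, are polynomials of degree at most $2m$ divided by $\prod_j(1+a_j^2w^2)$. On the circle $\mathbb R\cup\{\infty\}$ the cosine passes between $-1$ and $1$ on $2m$ arcs. If (2.5) fails at $w_0$, scale $F$ so that $\sup|F|<1$ and $|F'(w_0)|>\vartheta'(w_0)$. Choose $\alpha$ so that the cosine agrees with $F$ at $w_0$ and has a slope of the same sign. The difference then has at least three zeros on the arc containing $w_0$ and at least one on every other arc. Its numerator has at least $2m+1$ real zeros and vanishes identically, contrary to $\sup|F|<1$.

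Now put $w_i=i/(4A)$, so that $w_i^{-2}=\nu/i^2$. We have $0<\vartheta'\le2A$, and

$$\vartheta(\infty)-\vartheta(w_M)\le\sum_j\frac2{a_jw_M}\le\frac{2A}{\mu w_M}\le\frac12.$$

Thus every $w\ge0$ satisfies $|\vartheta(w)-\vartheta(w_i)|\le1/2$ for some $1\le i\le M$. Since $F$ is even, (2.5) gives $\sup|F|\le\max_i|F(w_i)|+\frac12\sup|F|$. This is (2.4). **QED**

## 3. The Algorithms and Their Convergence

Fix $S\ge1$ and $\ell\ge0$. The following algorithm allows both the backtracking of Nocedal and Yuan and the traditional response to a failed step. Unlike theirs, it requires the radius to grow after a successful boundary step. Without this requirement a small initial radius would give a trivial lower bound.

**Algorithm 3.1**

*Step 1.* Fix parameters $0<c_2<1$, $0<c_3\le c_4<1<c_0\le c_1$ and $0<\alpha_1\le\alpha_2<1$. Start from $x_1$ with $\Delta=\Delta_1>0$ and $k=1$.

*Step 2.* Evaluate $g_k$ and $H_k$. Choose a search space $\mathcal K_k$ of the form (2.1) with weight in $[S,2S]$.

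*Step 3.* Let $d$ solve (1.2) over $\mathcal K_k$, and put $\rho=(f(x_k+d)-f(x_k))/\phi_k(d)$. If $\rho\ge c_2$, set $x_{k+1}=x_k+d$, multiply $\Delta$ by a factor in $[c_0,c_1]$ in case $\|d\|=\Delta$, and go to Step 5.

*Step 4.* Do one of the following.

(a) Replace $\Delta$ by a number in $[c_3\|d\|,c_4\Delta]$. Then either return to Step 3 or, provided that $f(x_k+d)<f(x_k)$, set $x_{k+1}=x_k+d$.

(b) Provided that $f(x_k+d)\ge f(x_k)$, multiply $d$ repeatedly by factors in $[\alpha_1,\alpha_2]$ until $f(x_k+d)<f(x_k)$. Set $x_{k+1}=x_k+d$, and replace $\Delta$ by $\|d\|$ or by $c_4\Delta$.

*Step 5.* Increase $k$ by one and return to Step 2.

We call an execution of Step 3 a *success* if $\rho\ge c_2$, and a *failure* otherwise. We also consider an idealized method that has no radius.

**Algorithm 3.2** Choose $\mathcal K_k$ as in Step 2, and let $x_{k+1}$ minimize $f$ over $x_k+\mathcal K_k$.

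We shall repeatedly use the Taylor bound

$$|f(x_k+d)-f(x_k)-\phi_k(d)|\le L\|d\|^3/6. \tag{3.1}$$

Replacing $f(x)$ by $L^2\mu^{-3}f(\mu x/L)$ makes $\mu=L=1$. This preserves $\Lambda$ and the weights, and turns $\Delta_1$ into $L\Delta_1/\mu$. The next proof compares the model with $f$ on the segment leading to $x_*$, as in Nesterov and Polyak (2006).

**Lemma 3.3** *Let Assumptions 1.1 hold with $\mu=L=1$, let $F=f(x_k)-f_*\ge1$, and define*

$$\omega=\omega(F)=\min\{S^{1/2}F^{3/16},\ S^{-2/3}F^{1/3}\}.$$

*Then $D(\Delta)\ge c\,\omega^2\min\{\Delta,\omega\}$ for all $\Delta>0$.*

**Proof.** We have $\|x_k-x_*\|^2\le2F$. Convexity and (3.1) give

$$-\phi_k(\alpha(x_*-x_k))\ge\alpha F-\alpha^3(2F)^{3/2}/6\qquad(0\le\alpha\le1). \tag{3.2}$$

With $\alpha=\min\{F^{-1/4},1/(4S^2)\}$ we obtain

$$\tfrac12P=\max_d\{-\phi_k(d)-\tfrac12S^2\|d\|^2\}\ge\tfrac14\alpha F.$$

Thus $P\ge P_0/8$, where $P_0=\min\{F^{3/4},F/S^2\}$. Considering the cases $F\ge S^8$ and $F\le S^8$ shows that $\omega=\min\{P_0^{1/3},S^{1/2}P_0^{1/4}\}$. The result now follows from Lemma 2.1. **QED**

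**Theorem 3.4** *Under Assumptions 1.1, Algorithm 3.1 reaches (1.4) after at most*

$$C\left(\Lambda^{7/16}S^{-3/2}+S^2\log\Lambda+|\log(L\Delta_1/\mu)|\right) \tag{3.3}$$

*executions of Step 3. The same bound, without the last term, holds for the number of iterations of Algorithm 3.2.*

**Proof.** Normalize so that $\mu=L=1$, and consider only steps that begin with $F>1$. Call a step *productive* if it reduces $f$ by at least $c\,\omega^3$, for a suitably small fixed $c$. While $2^i<F\le2^{i+1}$ there are at most $C(2^{7i/16}S^{-3/2}+S^2)$ productive steps. Their total number therefore satisfies

$$N_p\le C(\Lambda^{7/16}S^{-3/2}+S^2\log\Lambda).$$

By Lemma 3.3 and (3.1), with $\Delta$ a small multiple of $\omega$, every step of Algorithm 3.2 is productive.

In Algorithm 3.1 we have $-\phi_k(d)=D(\Delta)=D(\|d\|)$. By the same two estimates, a failure requires $\|d\|\ge c'\omega$ for a constant $c'>0$, and then $-\phi_k(d)\ge c\,\omega^3$. Convexity gives $-\phi_k(\alpha d)\ge-\alpha\phi_k(d)$ for $0<\alpha\le1$. Hence a backtracking trial $\alpha d$ that does not reduce $f$ has $\|\alpha d\|^2\ge c\,\omega^3/\Delta$. After any failure the new radius therefore satisfies

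$$c\,\omega(\omega/\Delta)^{1/2}\le\Delta_+\le e^{-K}\Delta,\qquad e^{-K}=\max\{c_4,\alpha_2\}. \tag{3.4}$$

Let $u=K+\log(\Delta/(c'\omega))$ and $u^+=\max\{u,0\}$. We account separately for changes in $\omega$ and in $\Delta$. Changes in $\omega$ only increase $u$, by at most $\log\Lambda$ in total. A success is productive if $\|d\|<\Delta$, since then $-\phi_k(d)=D(\infty)$. It is also productive if $u\ge-\log c_1$. Every other success raises $u$ by at least $\log c_0$ and leaves it negative. So the initial value of $u^+$ plus all its increases is at most

$$\Gamma=|u_1|+\log\Lambda+N_p\log c_1,$$

where $u_1$ is the initial value of $u$.

A failure occurs only when $u\ge K$. By (3.4) it lowers $u$ by at least $K$ and at most $Cu$. It thus lowers $u^+$ by at least $K$, and the decrease of $u$ is at most $C$ times that of $u^+$. There are consequently at most $\Gamma/K$ failures, and together they lower $u$ by at most $C\Gamma$. Since $u\le\Gamma$ throughout, the remaining successes number at most $C\Gamma$. Finally, $|u_1|\le|\log\Delta_1|+C\log(S\Lambda)$. **QED**

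If $\mathcal K_k$ is replaced by $\mathbb R^n$, then (3.2) gives the conclusion of Lemma 3.3 with $\omega=F^{1/4}$. The same count then yields $O(\Lambda^{1/4}+|\log(L\Delta_1/\mu)|)$ steps, with or without backtracking.

## 4. A Worst-Case Example

We call a version of Algorithm 3.1 or 3.2 *deterministic* if all its choices are functions of the problem constants, the derivatives of order at most two at the iterates so far, and the values of $f$ on the spaces $x_j+\mathcal K_j$ searched so far. In particular, the shifts may depend on the entire spectrum of $H_k$.

**Theorem 4.1** *There are constants $c>0$ and $\Lambda_0$, depending only on the parameters in Step 1, with the following property. Let*

$$\Lambda\ge\Lambda_0,\qquad1\le S\le\Lambda^{1/8}(\log\Lambda)^{-9},\qquad\ell\ge0,\qquad\Delta_1>0.$$

*Then there are $\mu,L>0$ with $1\le L\Delta_1/\mu\le\Lambda$ such that, for every deterministic version of Algorithm 3.1 or 3.2, some dimension $n$, some $f\in C^\infty(\mathbb R^n)$ and some $x_1$ satisfy Assumptions 1.1 and*

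$$f(x_k)-f_*>\max\{\mu^3/L^2,\ c\,(f(x_1)-f_*)\}\qquad\text{for all }k\le c\,\Lambda^{7/16}S^{-3/2}.$$

Under these hypotheses the first term of (3.3) dominates. Theorems 3.4 and 4.1 therefore prove (1.6).

The example has two parts. The first is a convex function with a long descending curve, along which the gradient is small relative to the Hessian. The second is a local modification at each iterate that creates the small eigenvalues of Lemma 2.2. Every descent step must then lie almost in their eigenspace, and we tilt that eigenspace so that the iterates move slowly along the curve. Each modification uses new coordinates, in the manner of the resisting oracles of Nemirovski and Yudin (1983).

### The descending curve

Let $J\ge2$ be an integer, $T=2^{J-1}$, and $n_j=1+\min\{j,J-j\}$ for $0\le j\le J$. Regard $\mathbb R\times\mathbb C^{J+1}$ as a real Euclidean space with elements $h=(h_*,h_0,\dots,h_J)$. Define

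$$\gamma(\tau)=\big(\tau,(n_j2^je^{\mathrm i\tau/2^j})_j\big),\qquad q(\tau)=\big(0,(n_j^{-1}e^{\mathrm i\tau/2^j})_j\big),$$

$$|h|_\tau^2=h_*^2+(q(\tau)^Th)^2+\sum_jn_j^{-4}|h_j|^2.$$

We have $\sum n_j^{-2}\le4$, $\sum n_j^24^{-j}\le4$ and $q(\tau)^T\gamma'(\tau)=0$. The Cauchy–Schwarz inequality gives $|q'(\sigma)^Th|\le2|h|_\tau$ for all $\sigma,\tau$. Consequently

$$J^{-2}\|h\|\le|h|_\tau\le3\|h\|,\quad|h|_\sigma\le(1+2|\sigma-\tau|)|h|_\tau,\quad|\gamma'(\tau)|_\tau\le3,\quad\|\gamma''\|\le2. \tag{4.1}$$

**Lemma 4.2** *There is a smooth function $U$ with $\nabla^2U\succeq(c/T)I$ whose second and third derivatives are bounded by $C$, and which has the following properties. If $z=\gamma(\tau)+e$ with $|\tau|\le T$ and $|e|_\tau\le1/200$, then for all $h$ and both signs,*

$$h^T\nabla^2U(z)h\ge c|h|_\tau^2,\qquad|\nabla U(z)^Th|\le C|h|_\tau, \tag{4.2}$$

$$\mp\nabla U(z)^T(\pm\gamma'(\tau)-4e)\in[1,2]. \tag{4.3}$$

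*The constants are absolute.*

**Proof.** For the integers $\sigma\in[-T,T]$ put

$$\Psi_\sigma(z)=11\,q(\sigma)^T(z-\gamma(\sigma))+\sqrt{1+|z-\gamma(\sigma)|_\sigma^2},\qquad\Psi=\log\sum_\sigma\exp\Psi_\sigma.$$

Each $\Psi_\sigma$ is convex and is $12$-Lipschitz in the norm $|\cdot|_\sigma$. Its derivatives of orders one to three are bounded by absolute constants.

Give $\sigma$ the probability $\exp(\Psi_\sigma-\Psi)$. Along any line, $\Psi'=\mathbb E\Psi_\sigma'$ and

$$\Psi''=\mathbb E\Psi_\sigma''+\operatorname{Var}\Psi_\sigma',\qquad\Psi'''=\mathbb E\Psi_\sigma'''+3\operatorname{Cov}(\Psi_\sigma'',\Psi_\sigma')+\mathbb E(\Psi_\sigma'-\Psi')^3.$$

So $\Psi$ is convex and has derivative bounds independent of $T$.

With $t=\tau-\sigma$ we have

$$q(\sigma)^T(\gamma(\sigma)-\gamma(\tau))=W(t):=\sum_j2^j\big(1-\cos(t/2^j)\big).$$

If $1\le|t|\le2^J$, then one of the ratios $|t|/2^j$ lies in $[1,2]$, where $1-\cos x\ge x/3$. Thus $(|t|-1)/3\le W(t)\le t^2$ for $|t|\le2T$. Also

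$$|\gamma(\tau)-\gamma(\sigma)|_\sigma\le W(t)+3|t|\le10W(t)+3,$$

so that $\Psi_\sigma(\gamma(\tau))\le5-|t|/3$. By (4.1), adding $e$ changes $\Psi_\sigma$ by at most $1+|t|/8$. Hence $\Psi_\sigma(z)\le6-|t|/5$ for all $\sigma$, while $\Psi_\sigma(z)\ge-4$ for an integer $\sigma$ nearest to $\tau$.

The probabilities at $z$ are therefore at most $C\exp(-|t|/5)$, and that of the nearest integer is at least $c$. The nearest term alone gives $h^T\nabla^2\Psi(z)h\ge c|h|_\tau^2$. Summing over $\sigma$ and using (4.1) gives $|\nabla\Psi(z)^Th|\le C|h|_\tau$. Moreover, since $n_j\le1+J-j$,

$$|z^Th|\le\Big(T+\big(\textstyle\sum_jn_j^64^j\big)^{1/2}+J^4\Big)|h|_\tau\le CT|h|_\tau.$$

Thus $U_0=\Psi+\|\cdot\|^2/(2T)$ satisfies $|\nabla U_0(z)^Th|\le C_1|h|_\tau$ with $C_1$ absolute. Set

$$U(z)=\frac32\left(\frac{U_0(z)}{16C_1}-z_*\right).$$

The vector $\pm\gamma'(\tau)-4e$ has $\tau$-norm at most $4$, and its first coordinate is within $1/50$ of $\pm1$. This gives (4.3), and the other properties have been shown. **QED**

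### The local modification

**Lemma 4.3** *There are absolute constants $\delta\in(0,1/10]$ and $C_*$ with the following property, in all dimensions. Suppose that, in variables $(x,y)$,*

$$H=\begin{pmatrix}G&X^T\\X&Q\end{pmatrix}\succeq0,\qquad G\succeq I,\quad\|X\|\le2\delta,\quad Q\preceq\tfrac12I,$$

*and let $\|\hat g\|\le\delta$. Then there is a smooth function $\beta$, supported in the unit ball and with derivatives of orders zero to three bounded by $C_*$, such that:*

1. *$\beta(x,y)=0$ whenever $y=0$ and $\hat g^Tx=0$;*
2. *$\nabla\beta(0)=(\hat g,0)$ and $\operatorname{diag}(G,I)+\nabla^2\beta(0)=H$;*
3. *at each point, $\operatorname{diag}(G,I)+\nabla^2\beta$ is bounded below either by $\frac34H$ or by $\frac12I$.*

**Proof.** Let $\chi$ be a smooth radial cutoff with a fixed profile and values in $[0,1]$, equal to $1$ on the ball of radius $1/2$ and to $0$ outside the unit ball. Put $\chi_1(x)=\chi(4x)$. Since $1-\chi_1$ is nonnegative and has bounded Hessian,

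$$\|\nabla\chi_1\|^2\le C(1-\chi_1). \tag{4.4}$$

Fix a smooth even convex function $\zeta_0$ that vanishes near $0$ and equals $t^2/2$ for $|t|\ge1$. For a small absolute constant $\eta$, let

$$\zeta(y)=\tfrac12\|y\|^2-\eta^2\zeta_0(\|y\|/\eta).$$

Then $\zeta$ equals $\|y\|^2/2$ near $0$ and vanishes for $\|y\|\ge\eta$. It satisfies $\nabla^2\zeta\preceq I$ and $|\zeta|+\|\nabla\zeta\|\le C\eta$. Define

$$\beta(x,y)=\chi(x,y)\,(\hat g^Tx+y^TXx)-\chi_1(x+G^{-1}X^Ty)\,\zeta\big((I-Q)^{1/2}y\big).$$

The derivative bounds and properties 1 and 2 follow directly. For small $\eta$ the second term is supported inside the ball of radius $1/2$. Outside that ball, $\|\nabla^2\beta\|\le C\delta\le1/2$ if $\delta$ is small.

Inside that ball, take a direction $h=(h_x,h_y)$ and put $\hat h=h_x+G^{-1}X^Th_y$ and $\check h=(I-Q)^{1/2}h_y$. The quadratic form in property 3 equals

$$h^THh+\|\check h\|^2-\chi_1\check h^T\nabla^2\zeta\,\check h-2(\nabla\chi_1^T\hat h)(\nabla\zeta^T\check h)-\zeta\,\hat h^T\nabla^2\chi_1\hat h.$$

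By (4.4), the mixed term has absolute value at most $(1-\chi_1)\|\check h\|^2+C\eta\|\hat h\|^2$. The form is therefore at least $h^THh-C\eta\|\hat h\|^2$. The Schur complement of $G$ in $H$ is positive semidefinite, so $h^THh\ge\hat h^TG\hat h\ge\|\hat h\|^2$. A small $\eta$ now gives property 3. **QED**

### The construction

By scaling the variables we may take $\Delta_1=1$. We choose a small constant $r>0$, then $\nu_0>0$ small compared with $r^2$, and then a small $c_R>0$. All three depend only on the parameters of the algorithm. Put

$$R=c_R(\Lambda/S^8)^{1/16},\quad\nu=\nu_0R^{-3},\quad\mu=\frac{\nu}{144S^2},\quad M=\lceil144S^2\rceil,\quad L=\frac{C_*+1}r. \tag{4.5}$$

Let $T=2^{J-1}$ be the largest power of two with $cR/T\ge\mu$, where $c$ is the constant of Lemma 4.2. Let $N=\lfloor TR^3/22\rfloor$, and define

$$\Phi(z)=R^3U(z/R).$$

Then $\Phi$ is $\mu$-strongly convex and its third derivative is bounded by an absolute constant. We require that $r$ times this constant be at most $1/4$.

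We write $o(1)$ for quantities that tend to zero as $\Lambda\to\infty$, uniformly in $S$, in the iteration number and in the choices of the algorithm. Since $J=O(\log\Lambda)$ and $R\ge c_R(\log\Lambda)^{9/2}$, we have $J^4/R=o(1)$. Until the proof of Theorem 4.1, the constants $c$ and $C$ do not depend on $r$, $\nu_0$ or $c_R$.

The variables are $x=(z,v,w)$. Here $v$ has $N$ blocks $v^{(k)}\in\mathbb R^M$, and $w$ has $N$ blocks $w^{(k)}\in\mathbb R^\ell$. We start from

$$f_0(x)=\Phi(z)+\tfrac12\|v\|^2+E(w),\qquad E(w)=\frac\kappa2\sum_{k=1}^N\sum_{j=1}^\ell j\,(w_j^{(k)})^2,\qquad x_1=(R\gamma(0),0,0).$$

The variable $w$ serves to suppress the polynomial $\pi$ in (2.2), and it is absent when $\ell=0$. The large number $\kappa$ is chosen last. We write $o_\kappa(1)$ for quantities that tend to zero as $\kappa\to\infty$ with the other parameters fixed, again uniformly in the iteration number and in the choices of the algorithm.

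Let $V_k$ be the subspace on which all blocks of $v$ and $w$ with index greater than $k$ vanish. We shall obtain $f_k$ by modifying $f_{k-1}$ in the ball of radius $r$ about $x_k$. The induction hypothesis at $x_k=(z,v,w)$, for $k\le N$, is

$$\begin{gathered}x_k\in V_{k-1},\qquad\|x_k-x_j\|>2r\ \ (j<k),\qquad\|v\|\le4/\delta,\\z=R(\gamma(\tau)+e)\quad\text{with}\quad|e|_\tau\le1/200,\quad|\tau|\le11(k-1)R^{-3},\end{gathered} \tag{4.6}$$

together with

$$E(w)\le(k-1)r^2/(2N),\qquad10r\le\Delta\le11c_1. \tag{4.7}$$

The condition on $\Delta$ is omitted for Algorithm 3.2. These statements hold for $k=1$. They imply that $f_{k-1}=f_0$ on the ball about $x_k$.

A superscript $\circ$ denotes the $(z,v)$ part of a vector. Let $g^\circ=(\nabla\Phi(z),v)$ and $G=\operatorname{diag}(\nabla^2\Phi(z),I)$. Lemma 4.2 gives, for large $\Lambda$,

$$I\preceq G\preceq CRI,\qquad\|h\|_G^2\ge cR|h_z|_\tau^2,\qquad|\nabla\Phi(z)^Th_z|+|v^Th_v|\le CR^{3/2}\|h\|_G. \tag{4.8}$$

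Define the direction $p=(p_z,p_v)$ by

$$p_z=R^{-2}(\pm\gamma'(\tau)-4e),\qquad p_v=-\delta v/\|v\|,$$

with $p_v=0$ if $v=0$. We take the plus sign if $\delta\|v\|\le3$, and the minus sign otherwise. Put $a_0=-\nabla\Phi(z)^Tp_z$. By (4.1) and (4.3),

$$\pm a_0\in[1,2],\qquad a:=-p^Tg^\circ=a_0+\delta\|v\|\in[1,5],\qquad\|p_z\|\le4J^2R^{-2}. \tag{4.9}$$

In particular, $\|p\|$ and $\|Gp\|$ are at most $\delta+o(1)$.

Let $\mathbf e_1,\dots,\mathbf e_M$ be the coordinate vectors of the block $v^{(k)}$; they are orthogonal to $p$ and $g^\circ$. Let $b=\sum_ib_i\mathbf e_i$ be the unit vector with positive entries proportional to $i^{-2}$. Put

$$\bar b=\frac{b+p}{\sqrt{1+\|p\|^2}},\qquad u_i=\mathbf e_i+b_i(\bar b-b),\qquad t_i=2\mu+\nu/i^2.$$

The vectors $u_i$ are orthonormal, and $\bar b=\sum b_iu_i$. Let $Y$ be their span. We decompose any vector $h$ in the $(z,v)$ variables as

$$h=y+\xi p+\tilde h,\qquad\xi=b^Ty, \tag{4.10}$$

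where $y$ is its component in the block $v^{(k)}$. Then $\tilde h=0$ exactly when $h\in Y$. Define the symmetric matrix $H^\circ$ by

$$h^TH^\circ h=\tilde h^T(G-\theta pp^T)\tilde h+\sum_it_i(u_i^Th)^2,\qquad\theta=\frac{\sum_it_ib_i^2}{1+\|p\|^2}. \tag{4.11}$$

Finally, let $H=\operatorname{diag}(H^\circ,\nabla^2E)$.

**Lemma 4.4** *For large $\Lambda$ the following statements hold.*

1. *$H^\circ u_i=t_iu_i$ and $|u_i^Tg^\circ|\ge1/(2i^2)$. The eigenvalues of $H^\circ$ on $Y^\perp$ lie in $[1/2,CR]$.*
2. *If $h\perp Y$, then $(h^Tg^\circ)^2\le CR^3\,h^TH^\circ h$.*
3. *For all $h$, we have $\|h_z\|^2\le h^TH^\circ h$.*
4. *Lemma 4.3 applies to $H$ with $y=v^{(k)}$, and its matrix $\operatorname{diag}(G,I)$ is then $\nabla^2f_0(x_k)$.*

**Proof.** Since $\theta=o(1)$, we have $G-\theta pp^T\succeq G/2$. The first form in (4.11) has kernel $Y$, and the second vanishes on $Y^\perp$. Hence $H^\circ u_i=t_iu_i$. Also $u_i^Tg^\circ=-ab_i(1+\|p\|^2)^{-1/2}$, and $0.9\,i^{-2}\le b_i\le i^{-2}$.

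If $h\perp Y$, then $h$ is the orthogonal projection of $\tilde h$ on $Y^\perp$. So $\|h\|$ and $\|h-\tilde h\|$ are at most $\|\tilde h\|$, and statement 1 follows. The projection of $g^\circ$ on $Y$ has norm at most $5$. Thus $|h^Tg^\circ|\le|\tilde h^Tg^\circ|+5\|\tilde h\|$, and (4.8) gives statement 2.

For statement 3, suppose that $h^TH^\circ h=1$. Then $\|\tilde h\|_G^2\le2$. Since $\sum b_i^2/t_i\le2/\nu$, we also have $(\bar b^Th)^2\le2/\nu$. It follows that $|\xi|\le|\bar b^Th|+\|\tilde h\|\le C\nu^{-1/2}$. By (4.1), (4.8) and (4.9),

$$\|h_z\|\le\|\tilde h_z\|+|\xi|\,\|p_z\|\le C\nu_0^{-1/2}J^2R^{-1/2}=o(1).$$

When $y=0$, the choice of $\theta$ makes (4.11) equal to $h^TGh$. The off-diagonal block of $H$ is $-b(Gp)^T+o(1)$, and its $y$ block is $(p^TGp)bb^T+o(1)$. This proves statement 4. **QED**

Let $\hat g$ have all entries $\delta/\sqrt\ell$ in the block $w^{(k)}$ and zeros elsewhere, with $\hat g=0$ if $\ell=0$. Using the function $\beta$ of Lemma 4.3, set

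$$f_k(x)=f_{k-1}(x)+r^2\beta\big((x-x_k)/r\big). \tag{4.12}$$

Then $f_k=f_{k-1}$ on $V_{k-1}$. At $x_k$ the function $f_k$ has gradient $g=\nabla f_0(x_k)+r\hat g$ and Hessian $H\succeq2\mu I$.

On the modified ball, $\nabla^2\Phi$ differs from its value at the center by at most $1/4$. Property 3 of Lemma 4.3 and statement 3 of Lemma 4.4 show that $\nabla^2f_k$ is bounded below at each point of the ball by $H/2$ or by $I/4$. The modified balls are disjoint. Hence $f_k$ is $\mu$-strongly convex, its Hessian is $L$-Lipschitz, and $|f_k-f_0|\le C_*r^2\le1$.

We now run iteration $k$ on $f_k$. Since $g\in V_k$ and $HV_k\subset V_k$, every possible search space lies in $V_k$.

### The steps on the example

**Lemma 4.5** *Let $\Lambda$ and then $\kappa$ be large. If $s\in\mathcal K_k$ and $f_k(x_k+s)\le f_k(x_k)$, then*

$$\|s\|\le11,\qquad f_k(x_k)-f_k(x_k+s)\le5\|s\|+Cr^2. \tag{4.13}$$

*If also $\|s\|\ge10r$, then $x_k+s$ satisfies (4.6) with $k+1$ in place of $k$.*

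**Proof.** It suffices to treat $\|s\|\le20$. Indeed, by convexity a longer step could be shortened to length $20$, which would contradict (4.13).

Write $s=\varphi(H)g$ with $\varphi(t)=\psi(t-2\mu)+\pi(t)$, as in (2.2). Put

$$A_0=\sup_{t>0}t|\psi(t)|,\qquad A_1=\max_{0\le t\le\ell\kappa}|\pi(t)|.$$

The numbers $a_j=(2\mu+\lambda_j)^{1/2}$ have sum at most $3S\sqrt\mu$, so Lemma 2.2 applies with the $\nu$ and $M$ of (4.5). Since $|\varphi(t_i)u_i^Tg^\circ|\le20$, it gives

$$A_0\le2\nu(40+A_1). \tag{4.14}$$

We have $f_0(x_k+s)\le f_0(x_k)+1$, and so $E(w+s_w)\le2+20\|g^\circ\|$. Therefore $\|s_w\|=o_\kappa(1)$. The $j$th entry of $s$ in the block $w^{(k)}$ is $\varphi(j\kappa)r\delta/\sqrt\ell$. Hence $\varphi(j\kappa)=o_\kappa(1)$ for $1\le j\le\ell$. Lagrange interpolation at these points gives

$$A_1\le o_\kappa(1)+C_\ell A_0/\kappa,$$

where $C_\ell$ depends only on $\ell$. Together with (4.14), this shows that $A_1=o_\kappa(1)$ and $A_0\le82\nu$.

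It follows that $|\varphi(t)|\le200\nu/t$ on $[1/2,CR]$. Let $s_\perp$ and $g_\perp$ be the projections of $s^\circ$ and $g^\circ$ on $Y^\perp$, and write $s^\circ=y+\xi p+\tilde s$ as in (4.10). By Lemma 4.4,

$$\tfrac12\|\tilde s\|_G^2\le s_\perp^TH^\circ s_\perp\le(200\nu)^2g_\perp^T(H^\circ)^{-1}g_\perp\le C\nu_0^2R^{-3}. \tag{4.15}$$

In view of (4.8), we can choose $\nu_0$ so that $|\nabla\Phi(z)^T\tilde s_z|+|v^T\tilde s_v|\le r^2/2$. Convexity of $\Phi$ and the bound $E(w)\le r^2/2$ now give two inequalities:

$$f_0(x_k+s)-f_0(x_k)\ge-a\xi+\tfrac12\|s_v\|^2-r^2, \tag{4.16}$$

$$f_0(x_k+s)-f_0(x_k)\ge-a_0\xi+\tfrac12\|v+s_v\|^2-\tfrac12\|v\|^2-r^2. \tag{4.17}$$

Their left side is at most $1$, and $|\xi|\le\|y\|\le\|s_v\|$. Thus (4.16) yields $\|s_v\|\le5+\sqrt{29}<10.4$. Since $\|s_z\|=o(1)$ and $\|s_w\|=o_\kappa(1)$, we obtain $\|s\|\le11$. The second inequality in (4.13) also follows from (4.16).

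Suppose now that $\|s\|\ge10r$. Then $\|y\|\ge6r$, by (4.10) and (4.15). The new point lies in $V_k$ at distance at least $6r$ from $V_{k-1}$, which contains $x_1,\dots,x_k$. So $f_k=f_0$ at the new point, and the left sides of (4.16) and (4.17) are nonpositive. The first of these inequalities gives

$$3r^2\le\xi\le11.$$

If the minus sign was used in $p_z$, then $a_0\le-1$ and (4.17) gives $\|v+s_v\|\le\|v\|$. If the plus sign was used, it gives $\|v+s_v\|^2\le9/\delta^2+46\le16/\delta^2$.

It remains to show that the point stays near the curve. Put $\eta=\xi R^{-3}$ and $\tau_+=\tau\pm\eta$. The new deviation is

$$e_+=(1-4\eta)e+\big[\gamma(\tau)\pm\eta\gamma'(\tau)-\gamma(\tau_+)\big]+\tilde s_z/R.$$

The bracket has $\tau$-norm at most $3\eta^2$. By (4.8) and (4.15), the last term has $\tau$-norm at most $C\nu_0R^{-3}\le C\nu_0\eta/r^2$. For small $\nu_0$ and large $\Lambda$, these two bounds add up to at most $\eta/200$. Therefore (4.1) gives

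$$|e_+|_{\tau_+}\le(1+2\eta)(1-3\eta)/200\le1/200.\qquad\textbf{QED}$$

**Lemma 4.6** *For small $r$, and with $\Lambda$ and then $\kappa$ large, iteration $k$ of either algorithm takes a step of length at least $10r$ and establishes (4.7) with $k+1$ in place of $k$.*

**Proof.** The quantity $P$ of Lemma 2.1 satisfies

$$P\ge\frac{(u_1^Tg^\circ)^2}{t_1+\mu S^2}\ge\frac1{588\mu S^2},$$

and this tends to infinity with $\Lambda$. Hence $D(\Delta)\ge\Delta/4000$ for all $\Delta\le11c_1$. Put

$$\Delta_*=\big(6(1-c_2)/(4000L)\big)^{1/2},$$

taking $c_2=1/2$ for Algorithm 3.2. Note that $\Delta_*$ is a fixed multiple of $\sqrt r$.

By (3.1), Algorithm 3.2 reduces $f_k$ by at least $c_2\Delta_*/4000$. For small $r$, (4.13) then forces its step to have length at least $10r$.

In Algorithm 3.1, every solution $d$ in Step 3 has $\|d\|=\Delta$. Otherwise $-\phi_k(d)=D(\infty)\ge P/160$, and (3.1) would give a reduction of $f_k$ too large for (4.13). Every trial step $\alpha d$ with $0<\alpha\le1$ thus satisfies $-\phi_k(\alpha d)\ge\|\alpha d\|/4000$. If its length is at most $\Delta_*$, its ratio of actual to predicted reduction is at least $c_2$.

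Consequently the iteration ends after finitely many trials. All reduced radii and all accepted backtracking steps are at least $\min\{c_3,\alpha_1\}\Delta_*$, which exceeds $10r$ for small $r$. Every other accepted step has the length of a radius, which is at least $10r$. The radius grows only after a successful step, whose length is at most $11$. It therefore stays in $[10r,11c_1]$.

We finally bound $E$, assuming $\ell\ge1$. Let $d=\varphi(H)g$ be a solution in Step 3 or the step of Algorithm 3.2. In both cases $\|d\|$ and $E(w+d_w)$ are bounded independently of $\kappa$; in the first case the latter bound follows from $\phi_k(d)\le0$. As in the last proof, $\|d_w\|$ and the values $\varphi(j\kappa)$ are $o_\kappa(1)$.

Let $\hat\pi$ be the polynomial of degree less than $\ell$ that interpolates these values. Then $d'=d-\hat\pi(H)g$ belongs to $\mathcal K_k$, has $d'_w=0$, and satisfies $\|d'-d\|=o_\kappa(1)$. For Algorithm 3.1 we shorten $d'$ to length $\Delta$ if necessary, which preserves these properties.

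The function minimized by $d$ is the sum of $E(w+d_w)$ and a function whose Lipschitz constant, on the ball of radius $11c_1+1$, is bounded independently of $\kappa$. Comparing $d$ with $d'$ therefore gives

$$E(w+d_w)\le E(w)+o_\kappa(1).$$

By convexity the same holds after backtracking. We choose $\kappa$ so that the last term is at most $r^2/(2N)$. **QED**

**Proof of Theorem 4.1.** Lemmas 4.5 and 4.6 carry the induction through $k=N$. Let $f=f_N$. The modifications with index greater than $k$ vanish on $V_k$ and in neighborhoods of $x_1,\dots,x_k$. So $f$ and $f_k$ supply the same information during the first $k$ iterations, and the algorithm applied to $f$ generates the points constructed above.

By Lemma 4.2, $\|\nabla U(\gamma(0))\|\le C$, and strong convexity gives $U(\gamma(0))-\min U\le CT$. Since $|f-f_0|\le1$,

$$f(x_1)-f_*\le CTR^3.$$

By (4.3), $U(\gamma(\tau))$ decreases at a rate of at least one on $[-T,T]$. For $k\le N$ we have $|\tau|\le T/2$ in (4.6). Comparing $x_k$ with the point $(R\gamma(T),0,0)$ gives

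$$f(x_k)-f_*\ge R^3(T/2-C)-1\ge TR^3/4.$$

This exceeds $\mu^3/L^2$, and it is a fixed fraction of the initial gap.

From (4.5), $T$ has order $R^4S^2$, with constants independent of $c_R$. Thus

$$L^2(f(x_1)-f_*)/\mu^3\le CR^{16}S^8\le\Lambda$$

when $c_R$ is small. The ratio $L\Delta_1/\mu$ has order $R^3S^2$, so it lies in $[1,\Lambda]$ for large $\Lambda$. Finally,

$$N\ge cR^7S^2\ge c\,\Lambda^{7/16}S^{-3/2}.\qquad\textbf{QED}$$

## 5. Final Remarks

For the methods studied here, the response to a failed step does not affect the order of the worst-case complexity. The order is set by the systems solved at each iterate, and a system with shift $\lambda$ contributes $(1+\lambda/\mu)^{1/2}$ to the weight whether or not it needs a new factorization. Within the range of Theorem 4.1, dividing the weight by $t$ multiplies the worst-case number of iterations by a factor of order $t^{3/2}$.

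The lower bound has several limits. Its dimension has order $N(S^2+\ell)$. When $\ell\ge1$ it uses very large Hessian eigenvalues, so a bound on $\|\nabla^2f\|$ could make Hessian-vector products useful. It does not cover randomized methods, methods that combine directions from different iterates, or weights that vary widely between iterations. In particular it does not apply to Algorithm 2.6 of Nocedal and Yuan, whose shifts follow the radius with no restriction on their weight.

We have not determined the exact order for $S>\Lambda^{1/8}(\log\Lambda)^{-9}$. It would also be of interest to know the best use of a total weight that may be divided freely among the iterations.
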